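# On the Average-Case Sparsity of Leaky Integrate-and-Fire and the Value of Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without leakage, integrate-and-fire produces a sparsest spike train in the open Alexiewicz ball around its input. Experiments have suggested that Leaky Integrate-and-Fire (LIF) does so with high probability. We determine the order of its loss for discrete-time i.i.d. inputs that take both signs and have a finite mean and a density of bounded variation. For leak factor $1-\varepsilon$ with $\varepsilon$ small, and signals of length at least $1/\varepsilon$, the sparsest spike train saves a fraction $\Theta(\sqrt\varepsilon\,\log^{3/4}(1/\varepsilon))$ of the expected spikes of LIF, while no causal encoder saves more than $O(\varepsilon)$. We prove matching bounds for every look-ahead above a constant. As $\varepsilon\to0$, the probability that LIF is sparsest falls from one to zero at signal lengths of order $\varepsilon^{-1/2}$.

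## 1 Introduction

An event-based sensor spends energy whenever it fires, so a basic question about an analog-to-spike converter is how many of its spikes are needed. For LIF, the appropriate measure of accuracy is the weighted Alexiewicz norm, in which the conversion error stays below the threshold [2]. Moser and Lunglmayr [1] showed that, at zero leakage, no spike train of this accuracy has a smaller $l_1$-norm; see also [3]. For positive leakage they gave a counterexample, but observed that noise disturbs it. On random signals of length ten they reported extremal sparsity with probability above $0.99$. This leaves open how far LIF is from optimal on a typical long signal, and whether another converter could do better.

In this paper we answer both questions, up to constant factors, for small leakage and i.i.d. inputs satisfying Assumption A below. The main idea is that leakage slowly moves the quantization grid. By firing some spikes one step early, which costs nothing, an encoder can steer this motion. If it knows the future, it can make the grid levels narrowly miss many local extrema of the integrated signal. The best steering is governed by the discrepancy of random points below Lipschitz curves.

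That discrepancy problem, with its exponent $3/4$, comes from the work of Shor [4] and Leighton and Shor [5] on bin packing and matching; see also [6]. It has reappeared in the random field Ising model and related variational problems [7, 8, 9]. We use the Leighton–Shor upper bound as a cited result and adapt the multiscale construction of [4] for the lower bound. Our contribution is the reduction, in both directions, between spike sparsity and this problem, and the resulting dependence on look-ahead.

Section 2 fixes the model. Section 3 describes leakage as a moving grid. Section 4 contains the main theorem, and Section 5 treats the probability of extremal sparsity. The longer proofs are in Appendices A–D.

## 2 Mathematical Preliminaries

We work in discrete time and scale the threshold to $1$. Write $\beta=e^{-\alpha}=1-\varepsilon$. An input $f\in\mathbb R^n$, a spike train $s\in\mathbb Z^n$ and an initial state $u_0\in(-1,1)$ determine the states
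$$u_k=\beta u_{k-1}+f_k-s_k. \tag{1}$$
We call $s$ *admissible* if $|u_k|<1$ for all $k\le n$. For the default value $u_0=0$, this is the Alexiewicz accuracy condition of [1],
$$\|f-s\|_{A,\alpha}=\max_k\Big|\sum_{j\le k}\beta^{k-j}(f_j-s_j)\Big|<1 .$$
The *cost* of $s$ is $\|s\|_1$. Admissibility implies $|s_k-f_k|<2$, so the costs of two admissible trains differ by at most $4$ per step.

LIF chooses $s_k=q(\beta u_{k-1}+f_k)$, where $q$ rounds towards zero. Let $\Lambda_n(u)$ be its cost over $n$ steps from $u_0=u$. Its *excess* is
$$\Delta_n(u):=\Lambda_n(u)-\min\{\|s\|_1: s\text{ admissible from }u\},\qquad \Delta_n:=\Delta_n(0).$$

An *encoder with look-ahead $L$* is a measurable map $Q$ from inputs to admissible trains such that $Q(f)_k$ depends only on the $f_j$ with $j\le k+L$. Causal encoders have $L=0$. The largest expected saving over LIF is
$$D(n,L):=\sup_Q\ \mathbb E\big[\Lambda_n(0)-\|Q(f)\|_1\big].$$
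It is nondecreasing in $L$, and $D(n,n)=\mathbb E\Delta_n$. Independent randomization of $Q$ does not increase it, since one can condition on the random seed.

**Assumption A.** The $f_k$ are i.i.d. with a density $p$ of bounded variation, $\mathbb E|f_1|<\infty$, and $0<\mathbb P(f_1>0)<1$.

This covers Gaussian inputs and uniform inputs on $[-K,K]$. We write $\operatorname{var}$ for total variation and put $M:=1+\operatorname{var}p$. Since $\sum_{i\in\mathbb Z}p(x+i)\le M$, for every $x$ we have
$$\mathbb P\big(\operatorname{dist}(x+f_k,\mathbb Z)\le\delta\big)\le 2M\delta. \tag{2}$$
Bounded variation also gives
$$\int|p(z+t)-p(z)|\,dz\le M|t|. \tag{3}$$

Positive constants $c,C$ depend only on $p$ and may change from line to line. Unless stated otherwise, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on $p$ and is lowered finitely many times. We write $\mathcal F_t$ for the information up to time $t$.

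## 3 Leakage as a Moving Quantization Grid

For a spike train $s$, put
$$W_k=u_0+\sum_{j=1}^k f_j,\qquad N_k=\sum_{j=1}^k s_j,\qquad \varphi_k=\varepsilon\sum_{j=0}^{k-1}u_j .$$
Then (1) becomes
$$u_k=W_k-\varphi_k-N_k,\qquad \varphi_{k+1}=\beta\varphi_k+\varepsilon(W_k-N_k). \tag{4}$$
Thus the random walk $W$ is approximated on the grid $\varphi_k+\mathbb Z$, at cost $\operatorname{var}N$. The *offset* $\varphi_k$ is determined by the inputs and spikes before time $k$. For admissible trains it moves by at most $\varepsilon$ per step.

### 3.1 Geometry of a Given Grid

The *cell* of a real number $y$ is $\{\lfloor y\rfloor,\lceil y\rceil\}$. An integer sequence $N$ *tracks* $y=(y_0,\dots,y_n)$ if each $N_k$ is in the cell of $y_k$. Let $T(y)$ be the least variation of such a sequence.

We call a tracking sequence *lazy* if each $N_k$, $k\ge1$, is the point of its cell nearest to $N_{k-1}$. This is a discrete form of the play operator of hysteresis theory. A train is admissible exactly when $N$ tracks $W-\varphi$, and LIF is lazy for its own offset.

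**Lemma 1.**

(a) If $N$ is lazy for $y$ and $N'$ tracks $y$, then
$$\operatorname{var}N+|N_n-N'_n|\le\operatorname{var}N'+|N_0-N'_0| .$$
In particular, $T(y)\le\operatorname{var}N\le T(y)+1$.

(b) If $\max_k|y_k-y'_k|\le\delta<1$, then $|T(y)-T(y')|\le2\,\#\{k:\operatorname{dist}(y_k,\mathbb Z)\le\delta\}$.

(c) Suppose that no $y_k$ is an integer, and list in order the crossings of integer levels by the linear interpolation of $y$. Then $T(y)$ is the number of consecutive pairs of crossings with the same direction.

**Proof.** (a) Since $N_k$ lies between $N_{k-1}$ and $N'_k$,
$$|N_k-N_{k-1}|+|N'_k-N_k|=|N'_k-N_{k-1}|\le|N'_k-N'_{k-1}|+|N'_{k-1}-N_{k-1}| .$$
Now sum over $k$.

(b) The cells agree except at the counted indices. At each of these, a change by at most $1$ takes a point of either cell into the other.

(c) The case without crossings is trivial. Otherwise, by (a), one of the two lazy sequences is optimal. The one that starts at the first level to be crossed stays afterwards at the most recently crossed level. The other costs one more. Two consecutive crossings are at adjacent levels if their directions agree, and at the same level otherwise. $\square$

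Part (a) contains the discrete-time extremal sparsity theorem of [1]. We do not use the representation $\mathrm{IF}=A^{-1}\circ q\circ A$ stated there, in which $A$ takes partial sums. For $f=(1,-\frac12)$ its two sides are $(1,0)$ and $(1,-1)$.

The freedom to steer comes from early firing. Call an interior time $k$ an *up-slot* if $N_k<y_k$ and $N_{k+1}>N_k$. Define *down-slots* by reversing both inequalities.

**Lemma 2.** If $N$ tracks $y$, then raising $N$ by one at any set of up-slots preserves tracking and does not increase the variation. The same holds for lowering $N$ at down-slots.

**Proof.** At an up-slot, $N_k+1$ belongs to the cell. Treat the slots from left to right. Each change reduces $|N_{k+1}-N_k|$ by one and increases $|N_k-N_{k-1}|$ by at most one. $\square$

### 3.2 Dependence of the Cost on the Offset

We use a regeneration device in the spirit of Nummelin's splitting [11]. There are an even integer $m$ and $\rho\in(0,\frac14]$ such that the law of $(f_1,\dots,f_m)$ is a mixture
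$$\rho\nu^++\rho\nu^-+(1-2\rho)\nu^0$$
with the following property. Under $\nu^\pm$, all coordinates satisfy $\pm f_i\ge6/m$, and their sum is uniform modulo $1$.

To see this, choose $[a,b]\subset(0,\infty)$ on which $p$ is bounded away from zero. Such an interval exists because $p$ is continuous outside a countable set. Take $ma\ge6$ and $m(b-a)\ge2$. Under the uniform law on $[a,b]^m$, the density of the sum is bounded below on some interval of length one. Reweighting gives a law $\nu^+$ with bounded density whose sum is uniform on that interval. Construct $\nu^-$ likewise, with a common $m$, and take $\rho$ small.

We generate the input in groups of $m$ steps, first drawing the type of each group. Groups of type $+$ and $-$ are *rising* and *falling ramps*. An incomplete last group is not a ramp.

Let $y=W-\varphi$, where $\varphi$ moves by at most $\varepsilon\le1/m$ per step. On a rising ramp, $y$ increases by at least $5/m$ per step. A lazy sequence therefore equals $\lfloor y_k\rfloor$ throughout the second half of the ramp, and it increases there. If these $y_k$ are not integers, *the ramp contains an up-slot*. Likewise, a falling ramp contains a down-slot.

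Ramps also make LIF forget its initial state. Put $V_r(u):=\mathbb E\Lambda_r(u)$, and write $V^0_r$ for the case $\varepsilon=0$. The next lemma is proved in Appendix A.

**Lemma 3.** For $0\le\varepsilon\le\varepsilon_0$, all $r\ge0$ and all $u,u'\in(-1,1)$:

(a) $|V_r(u)-V_r(u')|\le C|u-u'|$.

(b) $|V_r(u)-V^0_r(u)|\le C\varepsilon r$.

(c) $\mathbb E|\Lambda_r(u)-\Lambda_r(u')|\le C\sqrt r$.

(d) $|V_r(v)-V_r(v-1)|\le1+C\varepsilon$ for $v\in(0,1)$.

(e) There is $\mu\in[-1,1]$ such that, for $\varepsilon=0$, any initial state and $0<\kappa\le1$, the states of LIF satisfy
$$\mathbb P\big(|u_0+\dots+u_{r-1}-\mu r|>\kappa r\big)\le Ce^{-c\kappa^2r}.$$

Now delete from $\{0,\dots,n\}$ the interior times of all ramps. The remaining maximal runs of consecutive times are called *gaps*, and the one containing $0$ is the *initial gap*. A *peak* is a time at which a rising ramp ends and a falling ramp begins. It forms a gap by itself.

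Let $\mathcal G$ be generated by the types and by all inputs outside ramps. The construction gives two facts.

**(G1)** Given $\mathcal G$, the increments of $W$ inside each gap are known. The values of $W$ modulo $1$ at the starts of the non-initial gaps are independent and uniform.

**(G2)** The size of the initial gap has an exponential tail. The expected number of gaps of size at least $i$ is at most $Cne^{-ci}$.

Let $\psi(y):=y-\lfloor y\rfloor-\frac12$. For $U\in[0,1)$ and $g\in[0,1]$,
$$\psi(U-g)-\psi(U)=\mathbf 1\{U<g\}-g. \tag{5}$$
Hence, for uniform $U$, the variable $\psi(U-x)-\psi(U-x')$ has mean zero and second moment at most $|x-x'|$.

**Lemma 4.** Let $I=[a,b]$ be a union of groups, and put $T_I(x):=T((W_k-x)_{k\in I})$. There are a random number $B_I$ and $\mathcal G$-measurable weights $\omega_k\in\{0,\pm1,\pm2\}$ such that, almost surely,
$$\sup_x\Big|T_I(x)-B_I-\sum_{a<k\le b}\omega_k\,\psi(W_k-x)\Big|\le C .$$
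The weights vanish outside the gaps, and $\omega_k=-2$ at every peak $k\in(a,b)$.

**Proof.** Almost surely the $W_k$ are distinct modulo $1$. The function $T_I$ is a $1$-periodic step function with jumps only at these points. Let $\omega_k=T_I(W_k+)-T_I(W_k-)$. Lemma 1(b) gives $|\omega_k|\le2$, and periodicity gives $\sum_{k\in I}\omega_k=0$.

Thus $\sum_{k\in I}\omega_k\psi(W_k-x)$ is a step function with the same jumps as $T_I$. Dropping the term $k=a$, and allowing $x$ to be a jump point, costs a bounded error.

It remains to identify the weights. Apply Lemma 1(c) as $x$ passes $W_k$. If $k$ is interior to a ramp, the list of crossing directions does not change. Otherwise it changes only in the steps adjacent to $k$.

Every ramp contains several crossings, all in its own direction. So the change in the count is determined by the types of the adjacent ramps in $I$ and by the differences $W_j-W_k$ within the gap. These are $\mathcal G$-measurable. At a peak, each of the two ramps loses one crossing, so $\omega_k=-2$. $\square$

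## 4 Sparsity Bounds for Encoders with Look-Ahead

Define
$$G(\varepsilon,L):=\begin{cases}\varepsilon L,& L\le\varepsilon^{-1/2},\\[2pt] \sqrt\varepsilon\,\log^{3/4}(e\,\varepsilon L^2),&\varepsilon^{-1/2}\le L\le\varepsilon^{-1},\\[2pt] \sqrt\varepsilon\,\log^{3/4}(e/\varepsilon),& L\ge\varepsilon^{-1}.\end{cases}$$

**Theorem 1 (Value of Look-Ahead).** Under Assumption A there are $\varepsilon_0,L_0,c,C>0$, depending only on $p$, such that for $0<\varepsilon\le\varepsilon_0$ and $L_0\le L\le n$,
$$c\,n\,G(\varepsilon,L)\le D(n,L)\le C\,n\,G(\varepsilon,L).$$
The upper bound holds for all $1\le L\le n$. In particular, $D(n,0)\le C\varepsilon n$.

Every ramp forces a spike, and $|s_k|\le|f_k|+2$. So $\mathbb E\Lambda_n(0)$ has order $n$ for $n\ge m$, and the case $L=n$ gives the following.

**Corollary 1 (Excess of LIF).** Under Assumption A, for $0<\varepsilon\le\varepsilon_0$ and $n\ge1/\varepsilon$,
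$$c\sqrt\varepsilon\,\log^{3/4}\frac1\varepsilon\ \le\ \frac{\mathbb E\Delta_n}{\mathbb E\Lambda_n(0)}\ \le\ C\sqrt\varepsilon\,\log^{3/4}\frac1\varepsilon .$$

The rest of this section proves Theorem 1.

### 4.1 Upper Bound for Short Look-Ahead

Let $Q$ have look-ahead $L$ with $1\le L\le\varepsilon^{-1/2}$. Let $Q^t$ follow $Q$ up to time $t$ and then continue with LIF. For a multiple $t<n$ of $L$, we compare $Q^t$, with data $(N,\varphi,u)$, to $Q^{t+L}$, with data $(N',\varphi',u')$.

Put $t'=\min(t+2L,n)$. Both states at time $t'$ are $\mathcal F_{t'}$-measurable. The expected difference in total cost is therefore $\mathbb EX$, where
$$X=\operatorname{var}_{[t,t']}N-\operatorname{var}_{[t,t']}N'+V_{n-t'}(u_{t'})-V_{n-t'}(u'_{t'}).$$
The common offset $x=\varphi_{\max(t-L,0)}$ is $\mathcal F_t$-measurable, and both offsets stay within $3\varepsilon L$ of $x$ on $[t,t']$. Let $R$ count the times $k\in(t,t']$ with $\operatorname{dist}(W_k-x,\mathbb Z)\le3\varepsilon L$. By (2), $\mathbb ER\le12M\varepsilon L^2$.

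If $R\ge1$, Lemma 1(a,b) bounds the difference of the variations by $4R+5$. Lemma 3(a) then gives $X\le CR$.

If $R=0$, both sequences have the same cells and the same starting point, and $N$ is lazy. By Lemma 1(a), the difference of the variations is at most $-|N_{t'}-N'_{t'}|$. By (4) and Lemma 3(a,d), the difference of the $V$-terms is at most $|N_{t'}-N'_{t'}|+C\varepsilon L$. So $X\le C\varepsilon L$.

Hence $\mathbb EX\le C\varepsilon L^2$. Summing over the at most $2n/L$ values of $t$ gives $D(n,L)\le C\varepsilon Ln$.

### 4.2 Upper Bound for Long Look-Ahead

Let $\ell$ be the largest multiple of $m$ with $\varepsilon\ell^2\le1$. Consider a walk with a deterministic starting point and at most $J\ell$ steps, where $1\le J\le\ell$. Cut its time range into *blocks* $I_j=[j\ell,(j+1)\ell]$, $0\le j<J$, truncated at the end of the walk. Put
$$T_j:=T_{I_j},\qquad R_j(x):=\#\{k\in I_j:\operatorname{dist}(W_k-x,\mathbb Z)\le4/\ell\}.$$
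Let $\mathcal X$ be the set of sequences $(x_j)$ with $|x_j|\le4J/\ell$ and $|x_{j+1}-x_j|\le2/\ell$. The next lemma is proved in Appendix B.

**Lemma 5.**
$$\mathbb E\sup_{x\in\mathcal X}\sum_jR_j(x_j)\le CJ,\qquad \mathbb E\sup_{x\in\mathcal X,\ x\ge0}\Big|\sum_j\big(T_j(x_j)-T_j(0)\big)\Big|\le CJ\log^{3/4}(eJ).$$

Let $Q$ have look-ahead $L>\varepsilon^{-1/2}$. Set $J=\min(\lceil L/\ell\rceil,\ell)$ and $w=J\ell$. Cut $[0,n]$ into at most $3n/w$ windows of length $w$, the last possibly shorter. Consider one window, with start $t$ and length $r$.

There is an $\mathcal F_t$-measurable $x^*$ such that, up to a common integer shift, $\varphi_k-x^*\in[0,4J/\ell]$ throughout the window:

- If $L\le\ell^2$, then $L\le w$, and we take $x^*=\varphi_{\max(t-w,0)}-2J/\ell$.
- If $L>\ell^2$, then $J=\ell$ and $\varphi$ varies by at most $1$ in the window, so we take $x^*=0$.

Condition on $\mathcal F_t$ and apply the block notation to $W-x^*$. Integer shifts do not affect $T_j$ or $R_j$. The shifted offsets at the starts of the blocks form a nonnegative $x\in\mathcal X$. By Lemma 1(b), the cost of $Q$ in the window is at least
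$$\sum_j\big(T_j(x_j)-2R_j(x_j)\big). \tag{6}$$
By Lemma 1(a), $\sum_jT_j(0)+J$ is at least the cost of leak-free LIF on this walk. Lemmas 5 and 3(a) therefore bound the expected cost of $Q$ in the window from below by
$$V^0_r(0)-CJ\log^{3/4}(eJ).$$
By Lemma 3(a,b), the expected cost of LIF in the window is at most $V_r^0(0)+C$. Summing over the windows gives
$$D(n,L)\le C\,\frac n\ell\,\log^{3/4}(eJ)\le CnG(\varepsilon,L).$$

### 4.3 Lower Bounds

A saving in one window changes the state, which could cause extra spikes later. The following lemma accounts for this.

**Lemma 6.** Let $\varepsilon\in(0,1)$, and suppose that the oscillations of the functions $V_r$ are uniformly bounded. Suppose that a measurable rule assigns an admissible train to every initial state and every $w$ inputs. Let $S$ be its saving over LIF from the same initial state, $u'$ its final state, and $u''$ the final state of LIF. Assume that
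$$\mathbb E\big[S+V_r(u'')-V_r(u')\big]\ge b>0$$
for all $r$ and all initial states. Then $D(n,w)\ge\lfloor n/w\rfloor b$. Moreover, there is $a>0$ such that $\mathbb P(\Delta_n\le an)\le e^{-an}$ for all large $n$.

**Proof.** Let $Q$ use LIF for the first $n\bmod w$ steps and then apply the rule window by window. At a window boundary $t$, put
$$\Phi_t=V_{n-t}(u_t^{\rm LIF})-V_{n-t}(u_t^Q).$$
This is bounded, and it vanishes at the first and last boundaries.

For the window $(t,t+w]$, let $X_t$ be the cost of LIF minus the cost of $Q$, plus $\Phi_{t+w}-\Phi_t$. The $X_t$ are bounded, and their sum is the total saving. By the Markov property and the hypothesis, $\mathbb E[X_t\mid\mathcal F_t]\ge b$. Taking expectations gives the first claim, and Azuma's inequality gives the second. $\square$

We need one construction for short windows and one for long windows. They are proved in Appendices C and D.

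**Lemma 7.** There are $L_0\in2m\mathbb N$ and $\theta>0$ with the following property. Let $w$ be a multiple of $2m$ with $L_0\le w\le\theta\varepsilon^{-1/2}$, and fix any initial state. With probability at least $c\varepsilon w^2$, some admissible train of length $w$ saves at least two spikes and ends within $\varepsilon w$ of the final state of LIF.

**Lemma 8.** There are $c_1,J_0>0$ such that, for $J_0\le J\le\ell$ and all $u\in(-1,1)$,
$$\mathbb E\big(c_1J\log^{3/4}J-\Delta_{J\ell}(u)\big)_+\le CJ.$$

Suppose first that $L\ge J_0\ell$. Take $J=\min(\lfloor L/\ell\rfloor,\ell)$ and $w=J\ell\le L$, and let the rule choose a sparsest train. After enlarging $J_0$, Lemmas 8 and 3(a) allow $b=\frac12c_1J\log^{3/4}J$. Lemma 6 gives
$$D(n,L)\ge c\,\frac n\ell\,\log^{3/4}J\ge cnG(\varepsilon,L).$$

Now suppose that $L_0\le L<J_0\ell$. Let $w$ be the largest multiple of $2m$ not exceeding $\min(L,\theta\varepsilon^{-1/2})$. Let the rule use a train from Lemma 7 when one exists, and LIF otherwise. By Lemma 3(a), we may take $b=(2-C\varepsilon w)\,c\varepsilon w^2$. Hence $D(n,L)\ge cn\varepsilon w\ge cnG(\varepsilon,L)$.

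In both cases $\varepsilon_0$ is chosen so that $\ell\ge J_0$, $\theta\varepsilon^{-1/2}\ge L_0$ and $C\theta\sqrt\varepsilon\le1$. This proves Theorem 1. $\square$

The assumption that the input takes both signs is needed. Let $f\ge0$, and compare LIF with any admissible train, marked by primes. LIF has $u_k\ge0$, so (4) gives $N'_k-N_k>\varphi_k-\varphi'_k-1$. Induction in (4) then yields $\varphi_k\ge\varphi'_k$ and $N'_k\ge N_k$ for all $k$. Since the cost of LIF is $N_n$, we get $\Delta_n=0$ at every leakage.

## 5 Probability of Extremal Sparsity

We return to the probability examined in the experiments of [1]. For small leakage it changes at lengths of order $\varepsilon^{-1/2}$, well before the membrane time constant $1/\varepsilon$.

**Theorem 2 (Threshold for Extremal Sparsity).** Let Assumption A hold.

(i) For all $\varepsilon\in(0,1)$ and all $n$, $\mathbb P(\Delta_n>0)\le M\varepsilon n^2$. For $0<\varepsilon\le\varepsilon_0$ and $n\ge L_0$, also $\mathbb P(\Delta_n>0)\ge c\min(\varepsilon n^2,1)$.

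(ii) For $0<\varepsilon\le\varepsilon_0$ and $\varepsilon n^2\ge2$,
$$\mathbb P(\Delta_n=0)\le C\big(\log\min(\varepsilon n^2,1/\varepsilon)\big)^{-3/4}.$$

(iii) Fix $\varepsilon\in(0,1)$. Suppose that $\varepsilon\le\varepsilon_0$, or that $p$ is bounded away from zero on $[-2,2]$. Then there is $a=a(\varepsilon,p)>0$ with $\mathbb P(\Delta_n\le an)\le e^{-an}$ for all large $n$.

**Proof.** (i) Every admissible train has $|\varphi_k|\le\varepsilon(k-1)$ for $k\ge1$. If $\operatorname{dist}(W_k,\mathbb Z)>\varepsilon(k-1)$ for all these $k$, then all admissible trains have the same cells, and Lemma 1(a) gives $\Delta_n=0$. The upper bound follows from (2). For the lower bound, apply Lemma 7 to the last $w$ steps, with $w\le n$ as large as that lemma allows.

(ii) If $n\le\ell^2$, put $J=\lfloor n/\ell\rfloor$. We may assume $J\ge J_0$, by increasing $C$. Apply Lemma 8 to the last $J\ell$ steps and use Markov's inequality.

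If $n>\ell^2$, use the encoder of Lemma 6 with sparsest trains on $K=\lfloor n/\ell^2\rfloor$ windows of length $\ell^2$. Its saving in a window is
$$\Delta_{\ell^2}(u^Q)+\Lambda_{\ell^2}(u^{\rm LIF})-\Lambda_{\ell^2}(u^Q),$$
where $u^Q$ and $u^{\rm LIF}$ are the two states at the start of the window. Lemmas 8 and 3(c) give $\mathbb E(Kc_1\ell\log^{3/4}\ell-\Delta_n)_+\le CK\ell$. Apply Markov's inequality again.

(iii) For $\varepsilon\le\varepsilon_0$, use Lemma 6 with either rule of Section 4.3. In the other case we use a robust version of the alternating example of [1].

Let $p\ge p_0>0$ on $[-2,2]$. From any state, the next state of LIF has density at least $p_0$ on $(-1,1)$. As in Appendix A, the oscillations of the $V_r$ are then bounded by a constant $B$.

Take $w\ge B+3$ and $\delta=\beta(1-\beta)/2$. With probability at least $(p_0\delta)^w$, the potentials $z_k=\beta u_{k-1}+f_k$ of LIF satisfy
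$$z_1\in(0,\delta),\qquad(-1)^kz_k\in(1,1+\delta)\quad(2\le k\le w).$$
On this event LIF fires $w-1$ times.

The train $(1,0,\dots,0)$ has the states $z_1-1$ and $z_k-(-1)^ka_k$ for $k\ge2$, where $a_2=\beta$ and $a_{k+1}=\beta(1-a_k)$. All $a_k$ lie in $[2\delta,\beta]$, so this train is admissible. Use it on the event above, and use LIF otherwise. Lemma 6 applies with $b=(p_0\delta)^w$. $\square$

## 6 Conclusion

For the inputs of Assumption A and small leakage, LIF is optimal among causal encoders up to a relative error $O(\varepsilon)$ in expected cost. On signals of length at least $1/\varepsilon$, its relative excess over the sparsest admissible train has the larger order $\sqrt\varepsilon\log^{3/4}(1/\varepsilon)$. Theorem 1 gives the order of the part that can be recovered at a given latency. For such inputs, exact extremal sparsity is likely only on short signals. We have not determined the leading constants, and we have not treated correlated inputs or continuous time.

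## Appendix A: Proof of Lemma 3

For $\varepsilon=0$, a rising ramp takes every state to a uniform state in $(0,1)$. So the $m$-step laws from any two states have total variation distance at most $1-\rho$.

The leaky transition from $u$ is the leak-free transition from $\beta u$. By (3), the two kernels differ by at most $M\varepsilon$. For small $\varepsilon_0$, the $m$-step distance is therefore at most $1-\rho/2$, and the chain forgets its initial state geometrically fast, uniformly in $\varepsilon$. The expected cost of the next step is a bounded function of the state. Summing over the steps shows that $V_r$ has oscillation at most $C$.

For $r\ge1$ write $V_r(u)=H_r(\beta u)$, where
$$H_r(a)=\mathbb E|a+f_1|+\int\big(V_{r-1}(z-q(z))-|z-q(z)|\big)\,p(z-a)\,dz.$$
The bracket has bounded oscillation. By (3), $H_r$ is $C$-Lipschitz on $\mathbb R$, which proves (a). It also gives
$$\|V_r-V^0_r\|_\infty\le C\varepsilon+\|V_{r-1}-V^0_{r-1}\|_\infty,$$
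which proves (b).

For (c), $\Lambda_r(u)-V_r(u)$ is the sum of the martingale differences
$$|s_k|+V_{r-k}(u_k)-V_{r-k+1}(u_{k-1}).$$
Subtracting the corresponding terms for $u'$ leaves bounded martingale differences. Their sum has $L^2$-norm at most $C\sqrt r$.

For (d), let $d_r(v)=V_r(v)-V_r(v-1)$ on $(0,1)$. Extend it by $1$ on $[1,\infty)$ and by $-1$ on $(-\infty,0]$. For $v\in(0,1)$,
$$d_r(v)=H_r(v)-H_r(v-1)+O(\varepsilon)=\mathbb E\,d_{r-1}(v+f_1)+O(\varepsilon).$$
Iterate until the walk $v+f_1+f_2+\cdots$ leaves $(0,1)$ or $r$ steps are used. Any ramp forces an exit, so the expected number of steps is at most $m/\rho$. The terminal value has modulus at most $1$, which proves (d).

For (e), let $\mu$ be the stationary mean of the leak-free chain. By geometric forgetting, the sum has expectation $\mu r+O(1)$, and its Doob martingale has bounded increments. Azuma's inequality applies. $\square$

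## Appendix B: Proof of Lemma 5

**First bound.** Round each $x_j$ to the grid $\ell^{-1}\mathbb Z$, and enlarge the radius in $R_j$ to $5/\ell$. There are at most $(8J+1)7^J$ rounded sequences. Omitting the left endpoints of the blocks changes the count by at most $J$.

For a fixed rounded sequence, the remaining count $Y$ is a sum of at most $J\ell$ indicators. By (2), each has conditional probability at most $10M/\ell$ given the past. Hence
$$\mathbb Ee^Y\le e^{20MJ}. \tag{7}$$
Jensen's inequality gives $\mathbb E\max Y\le\log\sum\mathbb Ee^Y\le CJ$.

**Second bound.** We use the theorem of Leighton and Shor [5] in the following form, which follows from [10, Theorem 1.1].

> Let $d$ be the smallest number such that the empirical measure of $r$ independent uniform points in $[0,1]^2$ can be coupled to Lebesgue measure with displacement at most $d$. Then $\mathbb Ed\le Cr^{-1/2}\log^{3/4}(e+r)$.

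We first deduce that, for independent uniform $U_1,\dots,U_r\in[0,1)$ and $0<h\le1$,
$$\mathbb E\sup_{g\in[0,h]^r,\ \operatorname{var}g\le2h}\Big|\sum_i\big(\mathbf 1\{U_i<g_i\}-g_i\big)\Big|\le C\sqrt{rh}\,\log^{3/4}(e+rh). \tag{8}$$

Let $h=1$, and take uniform order statistics $t_1<\dots<t_r$, independent of the $U_i$. The points $(t_i,U_i)$ form a uniform sample of the square. Extend $g$ to a step function on $[0,1]$ with $g(t_i)=g_i$ and the same variation. Let $g^+(t)$ and $g^-(t)$ be its supremum and infimum within distance $d$ of $t$. Then $\int(g^+-g^-)\le4d$.

If $(t,U)$ is coupled to $(t',U')$, then
$$\mathbf 1\{U<g(t)\}-g(t)\le\mathbf 1\{U'<g^+(t')+d\}-g^-(t'),$$
and a symmetric lower bound holds. Integrating over the coupling bounds the supremum in (8) by $5rd$. This proves the case $h=1$.

For general $h$, put $\xi_i=\mathbf 1\{U_i<h\}$ and write
$$\mathbf 1\{U_i<g_i\}-g_i=\xi_i\big(\mathbf 1\{U_i/h<g_i/h\}-g_i/h\big)+(\xi_i-h)g_i/h.$$
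Given the $\xi_i$, the case $h=1$ applies to the first sum, with $r'=\sum\xi_i$ terms. Cauchy–Schwarz and the concavity of $\log^{3/2}(e+\cdot)$ give
$$\mathbb E\big[\sqrt{r'}\log^{3/4}(e+r')\big]\le\sqrt{rh}\,\log^{3/4}(e+rh).$$
By summation by parts, the second sum has modulus at most $3\max_k|\sum_{i\le k}(\xi_i-h)|$. By Doob's inequality, this has expectation at most $6\sqrt{rh}$. This proves (8).

By Lemma 4, up to an error $CJ$, the sum in Lemma 5 equals
$$\sum_j\ \sum_{k\in I_j\setminus\{j\ell\}}\omega_k\big(\psi(W_k-x_j)-\psi(W_k)\big).$$
The initial gap contributes at most $C$ in expectation. Sort the other times into classes by their position $i$ within their gap and by the value of $\omega_k$. By (G1), within each class the $W_k$ are conditionally independent and uniform modulo $1$.

Split $x_j\in[0,4]$ into the four parts $\min((x_j-a)_+,1)$, $a=0,1,2,3$. The sawtooth difference is the sum of the four corresponding expressions (5). Each part satisfies the constraints in (8) with $h=\min(4J/\ell,1)$.

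By (8) and (G2), a class with position $i$ contributes at most $CJe^{-ci}\log^{3/4}(eJ)$ in expectation. Summing over the classes completes the proof. $\square$

## Appendix C: Proof of Lemma 7

We steer during the first half of the window in order to avoid one crossing in the second half. Run LIF, with data $N,\varphi$ and $y=W-\varphi$.

Let $E$ be the event that the first half contains at least $\rho w/(4m)$ rising ramps, and put $\delta=\varepsilon\rho w/(8m)$. Choose $L_0\ge4m$ so large that $\mathbb P(E)\ge\frac12$ and $\delta\ge4\varepsilon m$ whenever $w\ge L_0$.

For a multiple $k$ of $m$ in $[w/2+m,\,w-m]$, let $E_k$ be the event that

- $E$ holds,
- a falling ramp ends at $k$ and a rising ramp begins there, and
- $y_k\in(i-\delta,i)$ for some integer $i$.

Given the past up to time $k-m$ and the two types, $W_k-\varphi_{k-m}$ is uniform modulo $1$. Since $|\varphi_k-\varphi_{k-m}|\le\varepsilon m$, we get $\mathbb P(E_k)\ge\rho^2\delta/4$.

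Call a time $j\in[1,w]$ *critical* if $\operatorname{dist}(y_j,\mathbb Z)\le\varepsilon w$. On $E_k$ the time $k$ is critical. The offset $\varphi_j$ is determined by earlier inputs, so by (2) two given times are both critical with probability at most $(2M\varepsilon w)^2$.

Let $E'_k$ be the part of $E_k$ on which no other time is critical. For small $\theta$,
$$\mathbb P(E'_k)\ge\rho^2\delta/4-w(2M\varepsilon w)^2\ge c\varepsilon w.$$
The $E_k'$ are disjoint, and there are at least $w/(4m)$ of them. Their union has probability at least $c\varepsilon w^2$.

On $E'_k$ we have $N_k=i$ and $N_{k-1}\ge i+1$. Let $k'\le k+m$ be the first time after $k$ with $y_{k'}\ge i+1$. Then $N=i$ on $[k,k')$, $y_j\in(i,i+1)$ for $k<j<k'$, and $N_{k'}\ge i+1$.

Define $N'$ by raising $N$ by one on $[k,k')$, and also at one up-slot in each rising ramp of the first half. By Lemma 2, $\operatorname{var}N'\le\operatorname{var}N-2$. Moreover, $N'_j$ lies in the cell of $y_j$ for every $j\ne k$.

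By (4), the new offset is $\varphi'_j=\varphi_j-d_j$, where
$$d_j=\varepsilon\sum_{t<j}\beta^{j-1-t}(N'_t-N_t)\in[0,\varepsilon w].$$
Thus the cells at non-critical times do not change. Since $\beta^w\ge\frac12$, the event $E$ gives $d_k\ge\delta$. So $y_k+d_k\in(i,i+1)$, and its cell contains $N'_k=i+1$.

The new train is therefore admissible. Finally, $N'_w=N_w$, so the final states differ by $d_w\le\varepsilon w$. $\square$

## Appendix D: Proof of Lemma 8

We use the notation of Section 4.2 with $n=J\ell$ and $W_0=u$. Put
$$\kappa=\frac{\rho}{8m},\qquad\eta=\kappa\varepsilon\ell,\qquad x_j^0=\mu\varepsilon\ell j .$$
A *target* is a sequence $x=x^0+\gamma$ with $\gamma_0=0$ and $|\gamma_{j+1}-\gamma_j|\le\eta$. Targets belong to $\mathcal X$, and $|\gamma_j|\le J\eta\le\kappa<\frac12$.

### Step 1: Every target can be followed

We show that, outside an event of probability $C\ell^2e^{-c\ell}$, every target $x$ has an admissible train of cost at most
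$$\sum_j\big(T_j(x_j)+4R_j(x_j)+3\big). \tag{9}$$
Since the exceptional event is the same for all targets, the target may depend on the whole input.

For $\hat x\in\ell^{-1}\mathbb Z$, consider the lazy sequence for $W-\hat x$ on $I_j$ that starts at $\lfloor W_{j\ell}-\hat x\rfloor$. Its errors $v_k$ are the states of leak-free LIF. We require the following in every block.

1. $\big|\sum_{j\ell\le k<(j+1)\ell}v_k-\mu\ell\big|\le\kappa\ell$ for every grid point $\hat x$.
2. The block contains at least $4\kappa\ell$ ramps of each direction.
3. $R_j(x)\le\kappa\ell/2$ for every real $x$.

There are at most $\ell$ blocks, and $\ell$ grid points modulo $1$. The stated probability follows from Lemma 3(e), a binomial tail bound, and the one-block version of (7). Almost surely, no $W_k-\hat x$ with $k\ge1$ is an integer.

We build the train block by block. Let $\hat x_j$ be a grid point nearest to $x_j$, and put $e_j=\varphi_{j\ell}-x_j$. Start from the lazy sequence for $W-\hat x_j$. If $e_j\ge0$, raise it at all up-slots. Otherwise lower it at all down-slots. Call the result $\tilde N$.

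For $k=j\ell+1,\dots,(j+1)\ell$ in turn, let $N_k$ be the point of the cell of $W_k-\varphi_k$ nearest to $\tilde N_k$. The train is admissible by construction.

We claim that $|e_j|\le3\varepsilon\ell$ for all $j$. This holds for $e_0=0$. If it holds for $j$, then $|\varphi_k-x_j|\le4/\ell$ on $I_j$. After the left endpoint, $N$ and $\tilde N$ therefore agree except at no more than $R_j(x_j)$ times, where they differ by one. At the left endpoint they differ by at most two.

Suppose that $e_j\ge0$. Each rising ramp supplies an up-slot, so for large $\ell$,
$$\sum_{j\ell\le k<(j+1)\ell}u_k\le(\mu+\kappa)\ell+5-4\kappa\ell+\tfrac12\kappa\ell+2\le(\mu-\kappa)\ell .$$
Here the term $5$ bounds $\sum_k|\hat x_j-\varphi_k|$. Since $x_{j+1}-x_j\ge(\mu-\kappa)\varepsilon\ell$, we obtain $e_{j+1}\le e_j$. Symmetrically, $e_j<0$ implies $e_{j+1}\ge e_j$. In both cases $|e_{j+1}-e_j|\le3\varepsilon\ell$, which proves the claim.

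By Lemmas 2 and 1(a,b),
$$\operatorname{var}\tilde N\le T_j(\hat x_j)+1\le T_j(x_j)+2R_j(x_j)+1.$$
Passing from $\tilde N$ to $N$ adds at most $2R_j(x_j)+2$. This proves (9).

### Step 2: A favourable curve among Poisson points

This step adapts the construction of Shor [4]. Put $\lambda=\rho^2\ell/(8m)$, so that $c\le\lambda\eta\le1$. Let $\Pi_0,\dots,\Pi_{J-1}$ be independent Poisson processes of intensity $\lambda$ on $[-\frac12,\frac12)$.

For $g\ge0$, let $\Pi_j(g)$ be the number of points in $[0,g)$. For $g<0$, let it be minus the number of points in $[g,0)$. Put
$$F(\gamma)=\sum_j\big(\Pi_j(\gamma_j)-\lambda\gamma_j\big).$$

Let $K=\lfloor\log_8\sqrt J\rfloor$, $\tau=\eta/(4\sqrt K)$ and $a_i=J8^{-i}$. Start with the function $\Gamma_0=0$ on $[0,J]$. At stage $i=0,\dots,K-1$, divide $[0,J]$ into $8^i$ intervals of length $a_i$. The function $\Gamma_i$ is affine on each of them. Call an interval *active* if the slope has modulus at most $\eta/2$.

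On each active interval, reveal the number $Y$ of points in the test region
$$\{(j,y):\ j\text{ an integer in the middle half of the interval},\ |y-\Gamma_i(j)|<\tau a_i/8\}.$$
Set $\xi=1$ if $Y$ exceeds the median of the corresponding Poisson law, and $\xi=-1$ if it is smaller. Break ties at random so that $\xi$ is a fair sign. On this interval, add to $\Gamma_i$ the distance to the endpoints, multiplied by $\xi\tau$. Leave inactive intervals unchanged. This defines $\Gamma_{i+1}$, and all slopes stay at most $\eta$ in modulus.

On the middle half, the curve has moved by at least $\tau a_i/4$. All later curves and test regions lie within $\sum_{i'>i}\tau a_{i'}/2\le\tau a_i/14$ of $\Gamma_{i+1}$. Since $\frac14-\frac1{14}>\frac18$, the test regions are pairwise disjoint. In particular, each $Y$ is Poisson given the earlier tests. The final curve passes above a test region if its sign is $1$, and below it otherwise.

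Put $\gamma_j=\Gamma_K(j)$. Then $F(\gamma)$ is the centred number of points below the final curve, minus the centred number below the zero line. The second term has mean zero. Given all tests, the untested part of the first term also has mean zero. Therefore $\mathbb EF(\gamma)$ is the expected sum, over all tests, of the conditional means
$$\mathbb E\big[(Y-\mathbb EY)\mathbf 1\{\xi=1\}\big]=\tfrac12\,\mathbb E|Y-\operatorname{med}Y|\ge c\sqrt{\mathbb EY}.$$
The inequality holds because $\mathbb EY\ge\lambda\tau a_i^2/16\ge1$ when $J\ge J_0$ and $J_0$ is large.

The slope on a given interval is a sum of at most $K$ martingale differences of size at most $\tau$. Its variance is at most $\eta^2/16$, so the interval is active with probability at least $\frac34$. Each stage thus contributes at least $c\,8^ia_i\sqrt{\lambda\tau}\ge cJK^{-1/4}$, and
$$\mathbb EF(\gamma)\ge cJK^{3/4}.$$

Let $\Xi$ be the maximum of $F$ over the finitely many sequences that this construction can produce. Then $\mathbb E\Xi\ge c_1J\log^{3/4}J$ for some $c_1>0$.

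Adding one point changes $\Xi$ by at most $1$, and only if that point lies within $J\eta$ of zero. The Poincaré inequality for Poisson processes [12, Theorem 18.7] bounds the variance of a functional by the expected squared effect of adding a point, integrated against the intensity. So the variance of $\Xi$ is at most $2\lambda\eta J^2\le2J^2$. Hence
$$\mathbb E\big(c_1J\log^{3/4}J-\Xi\big)_+\le CJ. \tag{10}$$

### Step 3: The peaks supply the Poisson points

Each block contains $\lfloor\ell/(2m)\rfloor$ disjoint pairs of consecutive groups, and each pair forms a peak with probability $\rho^2$. Draw independent Poisson variables $P_j$ of mean $\lambda$, independently of everything else. Outside an event of probability $C\ell e^{-c\ell}$, every block has at least $2\lambda\ge P_j$ interior peaks.

Select the first $P_j$ interior peaks of block $j$. Let $\Pi_j$ consist of their values $W_k-x_j^0$, reduced modulo $1$ to $[-\frac12,\frac12)$. If there are too few peaks, complete $\Pi_j$ with auxiliary independent uniform points. By (G1), the $\Pi_j$ are independent Poisson processes as in Step 2.

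Let $\gamma$ attain $\Xi$, and take the target $x=x^0+\gamma$. By Lemma 4 and (5), when there are enough peaks,
$$\sum_j\big(T_j(x_j)-T_j(x_j^0)\big)=-2\Xi+2\sum_j(P_j-\lambda)\gamma_j+Z+O(J). \tag{11}$$
Here $Z$ is the sum of $\omega_k\big(\psi(W_k-x_j)-\psi(W_k-x_j^0)\big)$ over the unselected times $k$, with $j$ the block of $k$.

Summation by parts and Doob's inequality give
$$\mathbb E\Big|\sum_j(P_j-\lambda)\gamma_j\Big|\le CJ\eta\sqrt{J\lambda}\le CJ .$$

To bound $Z$, condition on $\mathcal G$ and on the processes $\Pi_j$. This fixes the selected peaks and $\gamma$. By (G1) and (5), the unselected non-initial gaps contribute independent centred terms. A gap of size $i$ contributes variance at most $4i^2J\eta$. Including the initial gap, (G2) gives
$$\mathbb E|Z|\le C+C\sqrt{nJ\eta}\le CJ.$$

### Step 4: LIF makes no comparable gain

Now let $\varphi$ be the offset of LIF. The sequence $(\varphi_{j\ell})_j$ belongs to $\mathcal X$. As in (6),
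$$\Lambda_n(u)\ge\sum_j\big(T_j(\varphi_{j\ell})-2R_j(\varphi_{j\ell})\big). \tag{12}$$

Condition on the inputs and types up to time $j\ell$. This fixes $\varphi_{j\ell}$, and we can apply Lemma 4 to block $j$ as a new walk. We obtain
$$T_j(\varphi_{j\ell})-T_j(x_j^0)=Y_j+Y_j',$$
where $Y_j$ collects the non-initial gaps of this walk and $\mathbb E|Y'_j|\le C$.

By (G1), (G2) and (5), $Y_j$ has conditional mean zero. Its conditional variance is at most $C\ell|\varphi_{j\ell}-x_j^0|\le CJ$. The $Y_j$ are martingale differences, so
$$\mathbb E\Big|\sum_j\big(T_j(\varphi_{j\ell})-T_j(x_j^0)\big)\Big|\le CJ. \tag{13}$$

Finally, subtract (9) from (12), and use (11), (13) and the first bound of Lemma 5. Outside an event of probability $C\ell^2e^{-c\ell}$, we obtain
$$\Delta_n(u)\ge2\Xi-\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\mathbb E\mathcal E\le CJ.$$
On the exceptional event we use $\Delta_n(u)\ge0$. Since $J\le\ell$, that event contributes at most $C$ to the expectation in Lemma 8. The lemma now follows from (10). $\square$
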